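# Degree constrained reorientation in few rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rounds it takes to turn one strongly connected orientation of a graph into another, if only $g(v)$ edges at a node $v$ may be reversed in a round, and the edges left alone in a round must form a strongly connected digraph. Let $\Gamma=\max_v\lceil d(v)/g(v)\rceil$. For 3-edge-connected graphs on $n$ nodes we prove that $O(\min\{\Gamma\log n,\ \Gamma+\log^9 n\})$ rounds suffice. In the worst case this is optimal up to a constant factor when $\Gamma$ is bounded and when $\Gamma\ge\log^9 n$. If strong connectivity is required only between rounds and each degree bound may be exceeded by one, then $\Gamma$ rounds suffice. Without this extra unit, even that weaker requirement forces $\log_2 n$ rounds in some cubic graphs with $g\equiv1$.

## 1 Introduction and main result

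Let $G=(V,E)$ be a loopless graph on $n\ge2$ nodes, possibly with parallel edges. The set of edges with exactly one end in $X\subseteq V$ is $\delta(X)$; an orientation divides it into $\delta^{in}(X)$ and $\delta^{out}(X)$. For $F\subseteq E$ and degree bounds $g:V\to\{1,2,\dots\}$, put

$$d_F(v)=|F\cap\delta(v)|,\qquad \Gamma(F)=\max_{v\in V}\left\lceil \frac{d_F(v)}{g(v)}\right\rceil,\qquad d=d_E,\qquad \Gamma=\Gamma(E).$$

We write $\log$ for $\log_2$.

A *schedule* from an orientation $D$ to an orientation $D'$ is a sequence of *rounds* $F_1,\dots,F_t\subseteq E$ such that $D_0=D$ and $D_t=D'$, where $D_i$ arises from $D_{i-1}$ by reversing $F_i$. We call the schedule

- *$g$-bounded* if $d_{F_i}(v)\le g(v)$ for all $i$ and $v$;
- *strong* if every $D_i$ is strongly connected;
- *safe* if every $D_{i-1}-F_i$ is strongly connected.

A safe schedule never relies on an edge while that edge is being reversed. Every safe schedule is strong.

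Király and Lau [10] studied a single round. They proved that it is NP-complete to decide whether a digraph can be made strongly connected by reversing a matching within a given edge set. They also showed that degree constrained submodular flows, and hence reorientations, become tractable if each bound may be exceeded by one. Here we ask what can be done if the bounds must be kept but the work may be spread over several rounds.

Earlier work on moving between orientations concerns one edge, path or cycle at a time. Greene and Zaslavsky [7] and Fukuda, Prodon and Sakuma [6] showed that the strongly connected orientations of a 3-edge-connected graph are joined by single edge reversals. This gives safe schedules with up to $|E|$ rounds. Ito et al. [9] extended the connectedness result to $k$-edge-connected orientations of $(2k+2)$-edge-connected graphs, and Kobayashi [12] reached the sharp threshold $2k+1$. Hörsch and Szigeti [8] studied how many orientations are needed for every edge to be deletable in one of them.

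A digraph can be completely reversed in two safe rounds exactly when it splits into two strongly connected spanning subgraphs. Bang-Jensen, Jian, Lu and Wang [1] proved that 6-edge-connected digraphs have such a splitting. For plane triangulations, Bose et al. [2] showed that $\Theta(\log n)$ simultaneous flips are needed in the worst case. We know of no result of this kind for arbitrary strongly connected orientations.

An edge in a 2-edge-cut can never be reversed safely, so we assume 3-edge-connectivity. Reversing all edges takes at least $\Gamma$ rounds, and Section 2 shows that $\log n$ rounds may be necessary. Our main result nearly matches these two bounds.

**Theorem 1.1.** *Let $D$ and $D'$ be strongly connected orientations of a 3-edge-connected graph $G$. There is a safe $g$-bounded schedule from $D$ to $D'$*

*(i) with $O(\Gamma\log n)$ rounds, in which every edge is reversed at most twice, and*

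*(ii) one with $O(\Gamma+\log^9 n)$ rounds.*

*The first can be found in polynomial time, the second in expected polynomial time. In particular, $O(\log n)$ safe rounds suffice when there are no degree bounds.*

*Proof.* A *submodular flow* is a vector $x\in\mathbb R^E$ whose net inflow $x(\delta^{in}(X))-x(\delta^{out}(X))$ is at most $b(X)$ for all $X$, where $b:2^V\to\mathbb Z\cup\{+\infty\}$ is crossing submodular. *Circulations* are the case $b\equiv0$; they may take negative values. A *6-flow* is an integer circulation $\psi$ with $1\le|\psi|\le5$. Every orientation of a 2-edge-connected graph has one [15], and it can be found in polynomial time [16].

We use three simple facts.

- (F1) A safe schedule is also safe when run backwards.
- (F2) A safe round $F$ can be replaced by at most $2\Gamma(F)$ safe $g$-bounded rounds. To see this, split each node $v$ into $g(v)$ copies, each meeting at most $\Gamma(F)$ edges of $F$, and colour the edges of $F$ greedily.
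- (F3) If $h$ is a circulation and the edges with $h<0$ are reversed, then every component of the support of $h$ is strongly connected.

Fix a 6-flow on $G$, and let $D^0$ be the orientation in which it is positive. By (F1), it is enough to get from $D$ to $D^0$. As in [7], we move a circulation along straight lines and reverse an edge when its value passes through zero. The task is to make many edges pass through zero together, without their containing a cut or overloading a node.

The first claim uses the node splitting that [10] applies to nodes with $g(v)=1$.

**Claim 1.2.** *Let $z$ be a submodular flow and $A\subseteq E$. There is an integer submodular flow $z'$ such that each of the numbers $z'(e)$, $z'(A\cap\delta^{in}(v))$ and $z'(A\cap\delta^{out}(v))$ is the floor or the ceiling of the corresponding number for $z$.*

*Proof.* Replace each node $v$ by a triple $v_0,v_1,v_2$. Edges of $A$ entering $v$ now enter $v_1$, edges of $A$ leaving $v$ now leave $v_2$, and the other edges are attached to $v_0$. On unions of triples let $b'$ be given by $b$. On $\{v_1\}$, $\{v_2\}$ and their complements let $b'$ be the ceiling of the net inflow of $z$. Elsewhere let $b'=+\infty$.

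Singletons and their complements cross no set, so $b'$ is crossing submodular. The polytope defined by $b'$ and $\lfloor z\rfloor\le x\le\lceil z\rceil$ contains $z$, and it is integral by the theorem of Edmonds and Giles [4]. □

**Claim 1.3.** *Let $Q$ be an Eulerian digraph whose underlying graph is 3-edge-connected. There is a safe schedule with at most 120 rounds that reverses every edge of $Q$ exactly once.*

*Proof.* Every cut has the same number of edges in both directions, hence at least two. By Edmonds' theorem [3], $Q$ has edge-disjoint spanning out-arborescences $T_1,T_2$ and edge-disjoint spanning in-arborescences $B_1,B_2$, all with the same root.

Let $M_1=T_1\cap B_1$ and $M_2=T_1-B_1$. Then $Q-M_1\supseteq T_2\cup B_2$ and $Q-M_2\supseteq T_2\cup B_1$ are strongly connected. Take a 6-flow $\theta_i$ on $Q-M_i$, extend it by zero to $M_i$, and put $\theta=11\theta_1+\theta_2$. The value $\theta(e)$ determines both $\theta_1(e)$ and $\theta_2(e)$. Since $M_1\cap M_2=\emptyset$, we have $1\le|\theta|\le60$.

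No level set $Z_s=\{e:\theta(e)=s\}$ contains a cut. Indeed, a cut contains an edge of $T_1$, which lies in some $M_i$, and it also contains an edge of $Q-M_i$. The flow $\theta_i$ is zero on the first edge and nonzero on the second.

Reverse the sets $Z_s$ in increasing order of $s$. As $Q$ is Eulerian, $\theta-s\mathbf 1$ is a circulation. It is negative exactly on the edges reversed before $Z_s$. Its support is the complement of $Z_s$, which is connected and spanning. By (F3), the round $Z_s$ is safe. □

Call a circulation an *$M$-certificate* if it is integer, its values lie in $[0,M]$, and its support is connected and spanning. Every strongly connected orientation has an $n$-certificate. To obtain one, start from a single node and repeatedly add a directed cycle through an edge leaving the part already reached.

The next claim halves a certificate repeatedly, in the manner of the scaling method for flows [5].

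**Claim 1.4.** *Let an orientation of $G$ have an $M$-certificate and a nowhere-zero integer circulation $\psi$. For $s\ge1$ put $E_s=\{e:\psi(e)=-s\}$. There is a safe $g$-bounded schedule with*

$$O\Big(\log(2M)\sum_{s}\Gamma(E_s)\Big)$$

*rounds that reverses each edge with $\psi<0$ once, and no other edge.*

*Proof.* Let $f_0$ be the certificate and $L=\lceil\log M\rceil+1$. For $j<L-1$, obtain an integer circulation $f_{j+1}$ by rounding $f_j/2$ with Claim 1.2. Then $f_{L-1}\le1$, and we put $f_L=0$. The supports $A_j$ of the $f_j$ form a decreasing chain, and

$$f_j(e)=1\qquad\text{for every } e\in A_j-A_{j+1}.\tag{1}$$

First reverse the sets $E_s-A_0$, one per round. These rounds are safe because $A_0$ is untouched. Let $K=\max|\psi|$. For $j=0,\dots,L-1$, and for each $j$ for $s=K,K-1,\dots,1$, we perform a *stage* that reverses

$$Z=E_s\cap(A_j-A_{j+1}).$$

To carry out the stage, consider the circulation

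$$h=\psi+sf_j+Kf_{j+1}.$$

It equals $\psi$ outside $A_j$, equals $\psi+s$ on $A_j-A_{j+1}$, and is positive on $A_{j+1}$. So $h$ is zero exactly on $Z$, and negative exactly on the edges reversed before this stage. By (F3), every component of $G-Z$ is strongly connected in the current orientation.

If there is only one component, then $Z$ is a safe round. Otherwise contract the components and discard loops, obtaining a digraph $Q$ whose underlying graph is 3-edge-connected. The edges of $Q$ still have their initial direction, and by (1) the circulation $f_j$ equals 1 on all of them. Hence $Q$ is Eulerian. Apply Claim 1.3 to $Q$, and add the remaining edges of $Z$ to the first round. These rounds are safe in $G$, because the contracted components stay strongly connected.

Every round lies in some $E_s$, and each $E_s$ receives at most $120L+1$ rounds. Now apply (F2). □

Applying Claim 1.4 to $D$, with $M=n$ and the fixed 6-flow, proves (i).

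For (ii) we must avoid paying $\Gamma$ rounds at each of the $\log n$ scales. Call an orientation *$K$-balanced* if it has an integer circulation with values in $[1,K]$. We first show that such an orientation is quick to reach if few edges at each node have to change.

**Claim 1.5.** *Let two orientations of $G$ differ on the set $F$. Suppose that the first has an $M$-certificate and the second is $K$-balanced, where $K\ge2$. Then they are joined by a safe $g$-bounded schedule with*

$$O\big(\log(2M)\,\big(\Gamma(F)\log^2K+K^2\log(nK)\big)\big)$$

*rounds.*

*Proof.* Decompose the circulation of the second orientation into directed cycles of value 1, allowing repetition. Each edge lies in at least one and at most $K$ cycles. Independently for each cycle $C$, choose $u_C$ uniformly from $(0,1]$, put $w_C=\min\{\lceil1/u_C\rceil,K\}$, and choose $r_C$ uniformly from $\{1,\dots,w_C\}$. Then

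$$\mathbb E[r_C]\le\mathbb E[w_C]=1+\sum_{i=1}^{K-1}\frac1i\le2+\ln K.$$

The function $\psi(e)=\sum_{C\ni e}r_C$ is a circulation of the second orientation with values in $[1,K^2]$.

Let $e$ lie in the cycles numbered $1,\dots,c$, and put $Y=r_2+\dots+r_c$. We claim that $\Pr(Y=y)\le2/c$ for every $y$. This is trivial for $c=1$. For $c\ge2$, condition on the $u_i$ and on all summands except one with the largest $w_i$. This gives

$$\Pr(Y=y)\le\mathbb E\Big[\min_{i\ge2}\frac1{w_i}\Big]\le\mathbb E\Big[\min_{i\ge2}u_i\Big]+\frac1K=\frac1c+\frac1K\le\frac2c .$$

By symmetry, and since $r_1$ and $Y$ are independent,

$$s\Pr(\psi(e)=s)=c\,\mathbb E\big[r_1\mathbf 1_{\{Y=s-r_1\}}\big]\le2(2+\ln K).\tag{2}$$

Let $E_s=\{e\in F:\psi(e)=s\}$. A cycle enters a node $v$ at most once, so the values of $\psi$ on $\delta^{in}(v)$ are independent. The same holds for $\delta^{out}(v)$. By (2), each of $|E_s\cap\delta^{in}(v)|$ and $|E_s\cap\delta^{out}(v)|$ is a sum of independent indicators with mean at most $\mu=2(2+\ln K)d_F(v)/s$.

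By the Chernoff bound, such a sum reaches a value $t\ge6\mu$ with probability at most $2^{-t}$. There are $2nK^2$ sums. So with probability at least $1/2$, each of them is at most $6\mu+\log(4nK^2)$. We resample until this happens. Then

$$\sum_{s=1}^{K^2}\Gamma(E_s)=\sum_{s=1}^{K^2}O\Big(\frac{\Gamma(F)\log K}{s}+\log(nK)\Big)=O\big(\Gamma(F)\log^2K+K^2\log(nK)\big).$$

With its signs changed on $F$, the function $\psi$ is a circulation of the first orientation, and Claim 1.4 applies. □

It remains to find balanced orientations close to $D$. For this we need an undirected statement.

**Claim 1.6.** *For every even $\sigma\ge2$ there are a set $S\subseteq E$ and a partition $\mathcal P$ of $V$ such that*

- *$d_S(v)\le6d(v)/\sigma+\sigma^2+2$ for every $v$;*
- *every member of $\mathcal P$ lies in one component of $(V,S)$;*
- *contracting the members of $\mathcal P$ and deleting loops gives a tree in which each edge is replaced by at most $\sigma^2$ parallel edges.*

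*Proof.* We maintain a connected loopless graph $H$ whose nodes, called *clusters*, are disjoint subsets of $V$. Its edges are the edges of $G$ between different clusters. Initially $H=G$ and $S=\emptyset$.

A cluster is *light* if its degree in $H$ is at most $\sigma^2$, and *heavy* otherwise. It is a *terminal* if its degree is at least $\sigma$. The edges between two adjacent clusters form a *bundle*. Each edge starts with two tokens, and we maintain that each bundle holds at least two tokens.

While $H$ has at least two nodes, perform the first applicable step below.

(a) If a light cluster has only one neighbour, move it from $H$ to $\mathcal P$.

(b) If an edge joins two light clusters, add it to $S$ and merge the two clusters.

(c) Otherwise every light cluster has at least two neighbours, all of them heavy. Define a graph of *links* on the terminals as follows. Each edge between two terminals is a link. Each non-terminal cluster supplies one link, consisting of two of its edges that hold a token and lead to different neighbours. The *ends* of a link are the two nodes of $V$ at which it meets terminals.

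Suppose there are $p_1$ heavy clusters, $p_2$ light terminals, $m_1$ one-edge links and $m_2$ two-edge links. Summing the degrees of the light terminals gives $m_1\ge\sigma p_2$. Summing those of the heavy clusters gives $\sigma^2p_1\le2m_1+\sigma m_2\le\sigma(m_1+m_2)$. Therefore

$$m_1+m_2\ge\frac\sigma2(p_1+p_2)>0.$$

Choose a minimal set $W$ of at least two terminals that spans at least $\frac\sigma2(|W|-1)$ links, and declare exactly this many of them *used*. By minimality and Nash-Williams' theorem on covering by forests [14], these links split into $\sigma/2$ spanning trees of $W$. Merge $W$ into one cluster.

Both edges of each used two-edge link pay a token. Their two bundles now lie in a single bundle, which holds at least $2+2-2$ tokens. Different two-edge links draw on different bundles, so the token condition is preserved. This completes step (c).

When one cluster remains, add it to $\mathcal P$. Every other member of $\mathcal P$ is adjacent to exactly one later member, through at most $\sigma^2$ edges. This proves the third property.

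We now select one spanning tree of used links from each step (c). An edge occurs in at most two used two-edge links, by the tokens. It is used at most once as a one-edge link, since it then leaves $H$. So, counting links from different steps separately, a node $v$ is an end of at most $3d(v)$ used links.

Take the direct sum, over all steps (c), of the graphic matroids of the used links. The constant vector $2/\sigma$ lies in its base polytope, and it gives weight at most $6d(v)/\sigma$ to the links with end $v$. We apply the following result of Király, Lau and Singh [11]. If a point of a matroid base polytope satisfies integer upper bounds on a family of sets, and each element is in at most two of the sets, then one can find in polynomial time a basis exceeding each bound by at most one. We obtain a basis in which at most $6d(v)/\sigma+2$ links have end $v$. Add the edges of its links to $S$.

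By induction on the steps, every cluster ever formed lies in one component of $(V,S)$. Here we use that a two-edge link passes through a cluster formed earlier. This proves the second property.

Finally, consider an edge of $S$ at $v$ that is not in a selected link with end $v$. It was an edge of $H$ at some time when the cluster of $v$ was light. At the first such time, $H$ had at most $\sigma^2$ edges at $v$, and $H$ never gains edges. This proves the first property. □

**Claim 1.7.** *For every even $\sigma\ge2$ there is a $6\sigma^3$-balanced orientation that differs from $D$ on a set $N$ with $\Gamma(N)=O(\Gamma/\sigma+\sigma^2)$.*

*Proof.* Take $S$ and $\mathcal P$ from Claim 1.6. The edges between two adjacent members of $\mathcal P$ form a cut. Thus in $D$ some $\alpha\ge1$ of them go one way and $\beta\ge1$ go the other. Let $f$ be $\beta$ on the former and $\alpha$ on the latter, and let $f=1$ on the edges inside members of $\mathcal P$.

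The net inflow of $f$ is zero on each member of $\mathcal P$, hence on each component of $(V,S)$. So we can change $f$ on $S$ to make it an integer circulation of $D$. Outside $S$ we still have $1\le f\le\sigma^2$.

Apply Claim 1.2 to the circulation $z=f/\sigma^3$ and the set $A=E-S$. On $A$ we have $0<z\le1/\sigma$. So $z'$ is $0$–$1$ valued on $A$, and it equals 1 on at most $d(v)/\sigma+2$ edges of $A$ at each node $v$.

The circulation $\varphi=f-\sigma^3z'$ satisfies $|\varphi|\le\sigma^3-1$, and $\varphi\ge1$ on the edges of $A$ with $z'=0$. If $\psi_0$ is a 6-flow on $D$, then $6\varphi+\psi_0$ is nowhere zero and has absolute value less than $6\sigma^3$. Let $N$ be the set on which it is negative. Every edge of $N$ lies in $S$ or has $z'=1$. Hence $d_N(v)\le7d(v)/\sigma+\sigma^2+4$. □

Let $\ell$ be the least positive integer with $2^\ell\ge(\log n)^{7/6}$, so that $64^\ell=O(\log^7n)$. For $1\le i\le\ell$, let $D^i$ be the orientation given by Claim 1.7 with $\sigma=2^i$. For every $i$, including $i=0$, the orientation $D^i$ is $6\cdot8^i$-balanced. It differs from $D$ on a set $N_i$ with $\Gamma(N_i)=O(\Gamma/2^i+4^i)$. We use Claim 1.5 for each move in

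$$D\to D^\ell\to D^{\ell-1}\to\dots\to D^0 .$$

The first move has $M=n$ and takes

$$O\big(\log n\,\big((\Gamma/2^\ell+4^\ell)\ell^2+64^\ell\log n\big)\big)=O(\Gamma+\log^9n)$$

rounds. The move from $D^{i+1}$ to $D^i$ has $M=6\cdot8^{i+1}$ and $F\subseteq N_{i+1}\cup N_i$. It takes

$$O\big((i+1)^3(\Gamma/2^i+4^i)+(i+1)64^i\log n\big)$$

rounds. As $\sum_i(i+1)^3/2^i$ converges, the total is $O(\Gamma+\log^9n)$. This proves (ii).

All steps take polynomial time, and only Claim 1.5 uses randomness. □

The picture changes if we accept the violation allowed in [10] and do not insist on safety. The obvious lower bound for $g$-bounded schedules is then attained, for arbitrary submodular flows.

**Proposition 1.8.** *Let $x$ and $y$ be $0$–$1$ submodular flows for the same $b$ that differ on $F$, and let $\tau=\Gamma(F)$. There are $0$–$1$ submodular flows $x=x_0,x_1,\dots,x_\tau=y$ such that consecutive ones differ on at most $g(v)+1$ edges at each node $v$.*

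*Proof.* Assume $\tau\ge1$. Delete the edges outside $F$. Reverse the remaining edges with $x=1$ and complement their variables. This changes $b$ by a modular function, so we may assume $x\equiv0$ and $y\equiv1$. Put $\alpha_v=\lceil|\delta^{in}(v)|/\tau\rceil$ and $\beta_v=\lceil|\delta^{out}(v)|/\tau\rceil$. Then $\alpha_v+\beta_v<g(v)+2$.

By convexity, the constant vector $1/\tau$ is a submodular flow. Round it to $x_1$ using Claim 1.2 with $A=F$. The flow $x_1$ uses at most $\alpha_v$ edges entering $v$ and leaves at most $(\tau-1)\alpha_v$ of them unused. The same holds for leaving edges and $\beta_v$. Repeat from $x_1$, with $\tau-1$ in place of $\tau$ and the same $\alpha_v,\beta_v$. □

The sets whose reversal makes a digraph $k$-edge-connected are the $0$–$1$ submodular flows for $b(X)=|\delta^{in}(X)|-k$, where $\emptyset\ne X\subsetneq V$. Hence any two strongly connected orientations are joined by a strong $(g+1)$-bounded schedule with at most $\Gamma$ rounds.

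For higher connectivity, call a schedule *$k$-safe* if every $D_{i-1}-F_i$ is $k$-edge-connected. A simpler argument works here, provided that $G$ has connectivity to spare.

**Theorem 1.9.** *Let $G$ be $\lambda$-edge-connected, where $\lambda\ge13k$. Any two $k$-edge-connected orientations of $G$ are joined by a $k$-safe schedule with $O(1+\log n/\log(\lambda/k))$ rounds. It can be made $g$-bounded at the cost of a factor $2\Gamma$.*

*Proof.* Put $\rho=(\lambda-4k)/(8k)\ge9/8$. We construct $2\lceil\log n/\log\rho\rceil+1$ rounds, some possibly empty, by induction on $n$. The case of one node is trivial.

By [3], each of the two orientations has a $k$-edge-connected spanning subgraph with at most $2k(n-1)$ edges, formed by $k$ out-arborescences and $k$ in-arborescences. Let $R$ be the set of edges in neither subgraph. Split $(V,R)$ repeatedly along cuts with fewer than $2k$ edges, until each part is a single node or is $2k$-edge-connected. If there are $p\ge2$ parts, counting the edges of $G$ between them gives

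$$\lambda p/2\le4k(n-1)+(2k-1)(p-1).$$

So either $p=1$ or $p<n/\rho$.

By Nash-Williams' orientation theorem [13], the edges of $R$ inside each part have a $k$-edge-connected orientation. Install it in both given orientations, using one $k$-safe round for each, and leave these edges fixed from then on. Contract the parts and apply induction. Any other edge inside a part on which the two orientations disagree can be added to one of the resulting rounds. These rounds are $k$-safe, since a cut either splits a part or is a cut of the contracted graph.

The last assertion follows as in (F2). □

Two questions remain open. We do not know whether $O(\Gamma+\log n)$ rounds always suffice in Theorem 1.1. Nor do we know whether $O_k(\log n)$ rounds suffice in Theorem 1.9 down to the threshold $\lambda=2k+1$ of [12].

## 2 Lower bounds on the number of rounds

Call a schedule *independent* if it is strong and each of its rounds is a matching. All our examples rest on one observation.

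> (∗) Suppose that exactly one edge enters $v$ in $D$. In a safe or independent schedule starting from $D$, the first round that touches $v$ does not contain this edge.

Otherwise nothing would enter $v$ during that round (in the safe case) or after it (in the independent case). Likewise, if exactly $k$ edges enter $v$, then the first round of a $k$-safe schedule that touches $v$ contains none of them.

**Theorem 2.1.** *For every power of two $n\ge4$, some 3-connected cubic planar graph on $n$ nodes has two strongly connected orientations between which every safe schedule and every independent schedule has at least $\log n$ rounds.*

*Proof.* Let $n=2^{h+1}$. Take a complete binary tree of height $h$, directed away from its root $r$, and add a new leaf $u$ with the edge $ur$. Draw this tree in the plane and join its leaves, in their cyclic order, by a directed cycle. The result $D$ is a strongly connected orientation of a cubic Halin graph, and Halin graphs are 3-connected. Let $D'$ be the reverse of $D$.

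By (∗), the edge entering an inner node of the tree is first reversed strictly later than the edge entering one of its children. By induction, the tree edge entering a node of height $j$ is not reversed before round $j+1$. So $ur$ is not reversed before round $h+1=\log n$. □

In these graphs, Proposition 1.8 gives a strong schedule with at most three rounds as soon as two edges per node are allowed in a round.

Adding $\Delta-3$ parallel copies of an edge of the outer cycle raises the maximum degree to $\Delta$ and does not affect the proof. Since all edges must be reversed, we obtain the following.

**Corollary 2.2.** *Let $\Delta\ge3$, and let $n\ge4$ be a power of two. Consider pairs of strongly connected orientations of 3-edge-connected graphs with $n$ nodes and maximum degree $\Delta$. The worst-case length of a shortest independent schedule is at least $\max\{\Delta,\log n\}$. It is $\Theta(\log n)$ for every fixed $\Delta$, and $\Theta(\Delta)$ for $\Delta\ge\log^9n$.*

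The next example shows that $\Gamma$ in Theorem 1.1 cannot be replaced by $\Gamma(F)$, where $F$ is the set on which $D$ and $D'$ differ. It also shows that a fast schedule may have to reverse some edges twice.

**Theorem 2.3.** *The wheel with $m\ge3$ spokes has two strongly connected orientations that differ only on the rim and have the following properties. Every independent schedule between them has more than $\sqrt m-1$ rounds. Every safe or independent schedule between them that reverses no edge twice has at least $m$ rounds.*

*Proof.* In $D$, let the rim be the directed cycle $v_1v_2\dots v_m$. Direct the spoke at $v_1$ away from the hub and all other spokes towards it. Obtain $D'$ by reversing the rim.

Call $v_i$ *passive* if $i\ge2$ and its spoke is never reversed. By (∗), the rim edge leaving a passive node is first reversed strictly before the rim edge entering it. So $p$ consecutive passive nodes force $p+1$ rounds.

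If no edge is reversed twice, then $v_2,\dots,v_m$ are all passive, and $m$ rounds are needed.

An independent schedule with $t$ rounds reverses at most $t$ spokes. It therefore leaves at least $m-1-t$ passive nodes. These form at most $t+1$ runs, each with at most $t-1$ nodes. Hence $m\le t^2+t$. □

Finally, the bound of Theorem 1.9 without degree constraints has the right order.

**Theorem 2.4.** *Let $\lambda>2k$. For infinitely many $n$, some $\lambda$-edge-connected graph on $n$ nodes has two $k$-edge-connected orientations between which every $k$-safe schedule has at least $1+\log n/\log(\lambda/k)$ rounds.*

*Proof.* Let $q=\lceil\lambda/k\rceil-1\ge2$. Take a complete $q$-ary tree of height $h$, directed away from its root $r$. Identify all leaves into one node $z$, add the edge $zr$, and replace each edge by $k$ parallel copies. The resulting digraph is $k$-edge-connected and has $n\le q^h$ nodes.

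If $\emptyset\ne X\subseteq V-z$, then $qk$ edges leave $X$ at a lowest node of $X$, and $k$ edges enter $X$ at a highest one. So the underlying graph is $\lambda$-edge-connected.

By the $k$-safe form of (∗) and the induction in Theorem 2.1, reversing all edges takes at least $h+1\ge1+\log n/\log(\lambda/k)$ rounds. □

## References

[1] J. Bang-Jensen, Y. Jian, Y. Lu, Y. Wang, *Arc-disjoint in- and out-branchings with prescribed roots*, arXiv:2612.48751.

[2] P. Bose, J. Czyzowicz, Z. Gao, P. Morin, D.R. Wood, *Simultaneous diagonal flips in plane triangulations*, J. Graph Theory 54 (2007), 307–330.

[3] J. Edmonds, *Edge-disjoint branchings*, in: Combinatorial Algorithms (R. Rustin, ed.), 1973, 91–96.

[4] J. Edmonds, R. Giles, *A min-max relation for submodular functions on graphs*, Ann. Discrete Math. 1 (1977), 185–204.

[5] J. Edmonds, R.M. Karp, *Theoretical improvements in algorithmic efficiency for network flow problems*, J. ACM 19 (1972), 248–264.

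[6] K. Fukuda, A. Prodon, T. Sakuma, *Notes on acyclic orientations and the shelling lemma*, Theoret. Comput. Sci. 263 (2001), 9–16.

[7] C. Greene, T. Zaslavsky, *On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs*, Trans. Amer. Math. Soc. 280 (1983), 97–126.

[8] F. Hörsch, Z. Szigeti, *Connectivity of orientations of 3-edge-connected graphs*, arXiv:2012.03259.

[9] T. Ito, Y. Iwamasa, N. Kakimura, N. Kamiyama, Y. Kobayashi, S. Maezawa, Y. Nozaki, Y. Okamoto, K. Ozeki, *Monotone edge flips to an orientation of maximum edge-connectivity à la Nash-Williams*, arXiv:2110.11585.

[10] T. Király, L.C. Lau, *Degree constrained submodular flows*, EGRES Technical Report TR-2007-09.

[11] T. Király, L.C. Lau, M. Singh, *Degree bounded matroids and submodular flows*, Combinatorica 32 (2012), 703–720.

[12] Y. Kobayashi, *A sharp threshold for reconfiguring $k$-edge-connected orientations by single-edge flips*, arXiv:2612.12239.

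[13] C.St.J.A. Nash-Williams, *On orientations, connectivity and odd-vertex-pairings in finite graphs*, Canad. J. Math. 12 (1960), 555–567.

[14] C.St.J.A. Nash-Williams, *Decomposition of finite graphs into forests*, J. London Math. Soc. 39 (1964), 12.

[15] P.D. Seymour, *Nowhere-zero 6-flows*, J. Combin. Theory Ser. B 30 (1981), 130–135.

[16] D.H. Younger, *Integer flows*, J. Graph Theory 7 (1983), 349–357.
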